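# SINGLE-PASS LOW RANK MATRIX APPROXIMATION: ASYMPTOTICALLY OPTIMAL STORAGE BY WRAPAROUND ARITHMETIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed precision algorithms for approximating an $m\times n$ matrix, $m\ge n$, to a tolerance $\epsilon$ spend fewer bits on smaller singular values. The ideal count is about $H=\frac12\sum_{i\le k}\log_2(1+k\sigma_i^2/\epsilon^2)$ bits per row of a rank $k$ factor. These algorithms rely on deflation or on a computed SVD, neither of which is available when the matrix is a sum of $T$ updates that are seen only once. We show that the saving can still be made, without knowing the singular values. Given $\epsilon$, $k$, $T$, a bound on the norm, and a budget $b$, our algorithm accumulates a random sketch in wraparound integer arithmetic. It uses $(m+n)(b+O(k\log 2T))$ bits, plus $k^2$ times a polylogarithmic factor. If the matrix is within $\epsilon$ of rank $k$ in the Frobenius norm and $H\le b$, then with probability $0.99$ a rank $k$ approximation with error at most $2\epsilon$ is recovered in polynomial time. Only the stored sketch is counted: random matrices are free and intermediate calculations are exact. For large $m$ and budgets in the natural range, no single-pass algorithm can improve the coefficient of $b$ or the order of the total. Sketches rounded to any preassigned mixture of floating-point formats can need more storage by an unbounded factor.

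**Key words.** randomized algorithms, low rank matrix approximation, mixed precision, single-pass algorithm, modular arithmetic, stochastic rounding, lower bounds

**AMS subject classifications.** 65F55, 65G50, 68W20, 68Q17

## 1. Introduction.

Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have singular values $\sigma_1\ge\dots\ge\sigma_n$ and best rank $k$ approximation $A_k$. In the fixed-precision problem we are given a tolerance $\epsilon$ and seek a low rank approximation with error of order $\epsilon$. Connolly, Higham, and Pranesh [8, Alg. 3.2] proposed a randomized algorithm for this problem that repeatedly deflates $A$ and lowers the precision as the residual shrinks. Amestoy et al. [1] store each pair of singular vectors in a precision determined by its singular value. Both are guided by the principle that the $i$th pair of vectors needs about $\log(\sigma_i/\epsilon)$ bits per entry. All logarithms are to base 2. If the tolerance is shared among $k$ pairs, the total for one row of a factor is about

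$$H(A)=\frac12\sum_{i=1}^k\log\Bigl(1+\frac{k\sigma_i^2}{\epsilon^2}\Bigr).\tag{1.1}$$

A uniform precision instead costs about $kL$ bits per row, where $L\approx\log(\|A\|_F/\epsilon)$. The ratio can be arbitrarily large. If only one singular value exceeds $\epsilon/\sqrt k$ by more than a constant factor then $H(A)\le L+O(k)$. If $\sigma_i=i^{-\alpha}$ for a fixed $\alpha>1/2$, $n\ge2k$, and $\epsilon=\|A-A_k\|_F$, then $H(A)=O(k)$ while $kL$ is of order $k\log k$.

One of the main attractions of randomized algorithms is that they also apply when

$$A=A^{(1)}+\dots+A^{(T)}\tag{1.2}$$

and the terms arrive one at a time or reside on different machines. A standard method for this case, Algorithm 1.1, is from [20]; see also [3], [7]. Here $^+$ denotes the pseudoinverse, and a Gaussian matrix has independent standard normal entries.

---

**Algorithm 1.1** Given the updates (1.2) and integers $k\le\ell\le s$, compute an approximation $\widehat A$ of rank at most $k$.

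1. Draw Gaussian matrices $\Omega\in\mathbb R^{n\times\ell}$, $\Psi\in\mathbb R^{m\times\ell}$, $\Theta\in\mathbb R^{n\times s}$, $\Phi\in\mathbb R^{m\times s}$.
2. Accumulate $Y=A\Omega$, $Y'=A^T\Psi$, and $Z=\Phi^TA\Theta$ over the updates.
3. Compute orthonormal bases $Q$ and $P$ for the ranges of $Y$ and $Y'$.
4. Set $G=(\Phi^TQ)^+Z(P^T\Theta)^+$ and $\widehat A=QG_kP^T$.

---

Mixed precision seems to have nothing to offer here. No residual is formed, and every column of $Y$ has norm about $\|A\|_F$ yet is needed to accuracy $\epsilon$. Earlier work on low precision sketches uses a common precision for all the columns of a sketch [5], [6], [18]. The optimality results of [3], [7] are worst case over the singular values, and they do not exclude a cost that depends on $H(A)$.

Our aim is to determine how many bits a single pass requires. For integers $1\le k\le n$ and $L\ge1$ and a budget $b\ge0$, let $\mathcal A$ be the set of matrices with

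$$\|A-A_k\|_F\le\epsilon,\qquad \|A\|_F\le2^L\epsilon,\qquad H(A)\le b.\tag{1.3}$$

Concavity of the logarithm gives

$$H(A)\le\frac k2\log\bigl(1+\|A\|_F^2/\epsilon^2\bigr),\tag{1.4}$$

so in designing an algorithm we may assume $b\le k(L+1)$. We write $\Lambda=L+\log(2mT)$.

A *single-pass algorithm with $S$ bits* knows $m,n,k,\epsilon,L,b,T$. It retains $S$ bits after each update and computes its answer from the final state. The updates are fixed independently of its random numbers, and only their sum is restricted by (1.3). Random matrices and the workspace for processing an update or forming the answer are not counted. These intermediate calculations are taken to be exact. The same conventions apply to our upper and lower bounds.

Our main result, Theorem 3.2, is a polynomial time algorithm with

$$S\le(m+n)\bigl(b+O(k\log2T)\bigr)+O\bigl(k\Lambda(k+\Lambda^8)\bigr)$$

that attains error $2\epsilon$ with probability $0.99$ for each $A\in\mathcal A$. Two lower bounds complement it.

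- If $5k\le b\le kL$ and $m\ge\Lambda(k+\Lambda^8)$, then the coefficient $m+n$ of $b$ is optimal, and so is the order of the whole bound (Corollary 4.3).
- If $L\ge6$, $mk\ge100$, and $b=L+6k$, then a linear sketch rounded to preassigned fixed-point or floating-point formats needs at least a constant times $mkL$ bits (Theorem 4.4). For bounded $T$ and large $m$ our algorithm needs $O(m(k+L))$.

The algorithm discards the *leading* bits of the sketch by letting its accumulators overflow. A column of $Y$ can be predicted from the earlier columns to within roughly the residual that deflation would have produced, so its leading bits are redundant. The difficulty is that the number of redundant bits in each column is unknown until the pass has ended. We overcome it with a fixed isometry, after which almost every entry needs only the *average* of the mixed precisions, however these are distributed.

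Several ingredients come from information theory. Linear hashing of a sum goes back to Körner and Marton [15], but an unstructured hash leaves no efficient way to decode. Undoing a modular reduction by linear prediction is analyzed for stationary Gaussian signals in [17]. For correlated Gaussian vectors, integer-forcing source coding [16] uses a common word length. That length is governed by the last successive minimum of a lattice and can exceed the log-determinant benchmark that we need. We stagger the data as in Foschini's diagonal layering [10]. As far as we know, the resulting format is new, as is a single-pass storage bound governed by (1.1) for general updates.

Section 2 contains three lemmas on which the format rests. The algorithm and its rounding error analysis are in section 3, and the lower bounds are in section 4. Section 5 discusses the scope of the results.

## 2. Precision profiles, prediction, and wraparound words.

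Fix $0<\eta\le1$. The letter $C$ denotes a positive constant that depends at most on $\eta$ and may change between occurrences. We call an event *likely* if its probability is at least $1-10^{-4}$.

For a Gaussian $G\in\mathbb R^{k\times\ell}$ and fixed $B_1,B_2$ we have [12, sect. 10.1]

$$\mathbb E\|B_1GB_2\|_F^2=\|B_1\|_F^2\|B_2\|_F^2,\qquad \mathbb E\|G^+\|_F^2=\frac{k}{\ell-k-1}\quad(\ell\ge k+2).\tag{2.1}$$

If $s\ge C\ell$, it is likely that the singular values of an $s\times\ell$ Gaussian matrix lie in $[\sqrt s/2,2\sqrt s]$ [11, sect. 9.3].

Call a random vector $\xi$ *subgaussian* if $\mathbb E\exp(u^T\xi)\le\exp(\|u\|_2^2/2)$ for all $u$. A vector of independent random signs is an example. The tail bound of [14] implies that for such a $\xi$, a fixed matrix $\Gamma$, and $\lambda>0$,

$$\Pr\bigl(\|\Gamma\xi\|_2^2>2\|\Gamma\|_F^2+3\lambda\|\Gamma\|_2^2\bigr)\le\mathrm e^{-\lambda}.\tag{2.2}$$

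This holds for complex $\Gamma$ too, by stacking real and imaginary parts.

Let $C_0$ be a sufficiently large integer depending only on $\eta$, and set

$$c=\lceil C_0k/L\rceil,\qquad g=\lceil C_0k/c\rceil,\qquad \ell=gc,\qquad s=C_0\ell.$$

Then

$$C_0k\le\ell\le2C_0k,\qquad g\le L,\qquad (c-1)L\le\ell.\tag{2.3}$$

We divide the $\ell$ columns of the sketch into $g$ consecutive groups of $c$ columns.

### 2.1. The precision profile.

Define

$$K=I+\epsilon^{-2}\,\Omega^TA^TA\Omega.\tag{2.4}$$

Block Gaussian elimination on a positive definite matrix $K$, with blocks of order $c$, produces pivots $K_1,\dots,K_g$. The value $x^TK_jx$ is the minimum of $y^TKy$ over vectors $y$ whose $j$th block is $x$ and whose later blocks vanish. Hence the pivots are monotone in the positive semidefinite order. The pivot $K_j$ measures the part of the $j$th group that cannot be predicted from the earlier groups.

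**Lemma 2.1.** *There is an absolute constant $C_1\ge1$ such that for each $A\in\mathcal A$ the following is likely. For every symmetric $\widehat K$ with $I\preceq\widehat K\preceq8K$, the numbers $\beta_j=\frac12\log(\operatorname{trace}(\widehat K_j)/c)$ satisfy*

$$0\le\beta_j\le C_1L,\qquad \bar\beta:=\frac1g\sum_{j=1}^g\beta_j\le\frac b\ell+C_1.\tag{2.5}$$

*Proof.* By monotonicity $\beta_j\ge0$, and it suffices to prove the upper bounds for $\widehat K=K$. Let $B=A^TA/\epsilon^2$, let $\Omega_i=[\omega_1,\dots,\omega_i]$ comprise the first $i$ columns of $\Omega$, and put

$$B_i=B^{1/2}\bigl(I+B^{1/2}\Omega_i\Omega_i^TB^{1/2}\bigr)^{-1}B^{1/2},\qquad v_i=1+\operatorname{trace}(B_i).$$

Then $1+4^L\ge v_0\ge v_1\ge\dots\ge v_\ell\ge1$. Eliminating the first $i$ variables from $K$ leaves the Schur complement $I+\widetilde\Omega^TB_i\widetilde\Omega$, where $\widetilde\Omega$ comprises the remaining columns and is independent of $B_i$. Thus the scalar pivots of $K$ are $\pi_{i+1}=1+\omega_{i+1}^TB_i\omega_{i+1}$.

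We need three expectations. First, $\delta_j=\operatorname{trace}(K_j)/c$ satisfies $\mathbb E(\delta_j/v_{(j-1)c})=1$. Second, given $B_i$, the ratio $\pi_{i+1}/v_i$ is a convex combination of $1$ and squares of standard normal variables. The function $\max(0,-\log x)$ is convex, so $\mathbb E\max(0,\log(v_i/\pi_{i+1}))\le C$. Third, expansion in principal minors and the Cauchy–Binet formula give

$$\mathbb E\det K=\sum_r\binom\ell r r!\,e_r(B)\le\det(I+\ell B),$$

where $e_r(B)$ is the $r$th elementary symmetric function of the eigenvalues. By Markov's inequality it is likely that

$$\sum_{j=1}^g\frac{\delta_j}{v_{(j-1)c}}\le Cg,\qquad \sum_{i=0}^{\ell-1}\log v_i\le\log\det(I+\ell B)+C\ell.\tag{2.6}$$

The first inequality gives $\delta_j\le Cgv_0$, and so $\beta_j\le CL$.

Since $v_i$ is nonincreasing,

$$c\log v_{(j-1)c}-\sum_{i=(j-1)c}^{jc-1}\log v_i\le(c-1)\bigl(\log v_{(j-1)c}-\log v_{jc}\bigr).$$

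The right-hand sides sum to at most $(c-1)\log v_0\le3\ell$, by (2.3). Using (2.6) and $\log x\le x$, we obtain

$$2\ell\bar\beta=c\sum_j\log\delta_j\le\log\det(I+\ell B)+C\ell.$$

Finally, treating the first $k$ singular values and the rest separately, (1.3) gives

$$\log\det(I+\ell B)\le2H(A)+k\log(\ell/k)+2\ell\le2b+3\ell.\qquad\blacksquare$$

### 2.2. A prediction filter.

The next lemma will let us replace the individual precisions $\beta_j$ by their average. It is a finite degree version of Szegő's classical construction of a predictor from an outer function.

**Lemma 2.2.** *There is an integer $d$, depending only on $L$, with $1\le d\le CL^4$ and the following property. If $g\le L$ and $\beta_1,\dots,\beta_g\in[0,C_1L]$ have mean $\bar\beta$, then we can compute in polynomial time a complex polynomial $p$ of degree at most $d$ such that $p(0)=1$ and*

$$|p(\mathrm e^{2\pi\mathrm i\theta})|\le6\cdot2^{\bar\beta-\beta_j},\qquad \frac{j-1}g\le\theta\le\frac jg,\quad j=1\colon g.\tag{2.7}$$

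*Proof.* Put $\beta_*=C_1L$, $\gamma=1/(2g\beta_*)$, and $\rho=1-\gamma/\beta_*\ge1/2$. On $\mathbb R/\mathbb Z$, let $\chi_j$ be the indicator function of the points within $\gamma$ of the $j$th interval, and let $\phi=\sum_j\beta_j\chi_j$. For $|z|<1$ define

$$\psi(z)=\int_0^1\frac{\mathrm e^{2\pi\mathrm i\theta}+z}{\mathrm e^{2\pi\mathrm i\theta}-z}\,\phi(\theta)\,\mathrm d\theta,\qquad f(z)=2^{-\psi(z)}.$$

Then $\psi(0)=\int\phi\le\bar\beta+1$. The real part of $\psi$ is the Poisson integral of $\phi\ge0$, so $|f|\le1$ and the Taylor coefficients of $f$ have modulus at most $1$.

For $|\theta|\le1/2$ the Poisson kernel satisfies

$$\frac{1-\rho^2}{(1-\rho)^2+4\rho\sin^2\pi\theta}\le\frac{1-\rho}{4\theta^2},$$

so its mass outside $[-\gamma,\gamma]$ is at most $1/(2\beta_*)$. Hence $\operatorname{Re}\psi(\rho\mathrm e^{2\pi\mathrm i\theta})\ge\beta_j-1$ on the $j$th interval.

Truncating the series for $f(\rho z)$ at degree $d$ changes it on the unit circle by at most $\rho^d/(1-\rho)$. Since $(1-\rho)^{-1}=2g\beta_*^2\le CL^3$, this is at most $2^{-\beta_*}$ for some $d\le CL^4$ depending only on $L$. Let $p$ be the truncation multiplied by $2^{\psi(0)}$. Then $p(0)=1$, and $|p|\le2^{\bar\beta+1}(2^{1-\beta_j}+2^{-\beta_*})$ on the $j$th interval, which gives (2.7). The coefficients of $p$ are obtained by exponentiating a power series whose coefficients are known in closed form. ∎

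### 2.3. Wraparound words.

An integer is determined by its residue together with a good enough prediction. We will control prediction errors in the 2-norm, so a few entries may be predicted badly. A constant number of check bits per entry repairs them. The construction combines multilevel parity checks, as in [2], with expander decoding [19].

**Lemma 2.3.** *Let $\nu\ge1$. We can construct at random additive maps $\mathcal R_w$, $w=2,3,\dots$, from $\mathbb Z^\nu$ to products of finite cyclic groups, whose values occupy at most $(w+C)\nu$ bits, such that the following is likely. Every $z\in\mathbb Z^\nu$ can be recovered in polynomial time from $\mathcal R_w(z)$ and any $y\in\mathbb R^\nu$ with $\|z-y\|_2\le2^{w-2}\sqrt\nu$.*

*Proof.* We first construct the check matrices. Let $1\le a\le\nu/2$ and $0<\delta<1/2$. A random 0–1 matrix $E$ with $\nu$ columns, $O(a\log(\nu/(a\delta)))$ rows, and a suitable number $r$ of ones in each column has the following property with probability at least $1-\delta$ [11, sect. 13.2]: every set of $j\le2a$ columns meets at least $4rj/5$ rows. Such a set meets at least $3rj/5$ rows exactly once.

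A binary vector with at most $a$ ones can then be recovered from its product with $E$ modulo 2. Start from zero, and repeatedly flip a coordinate for which more than half of the equations involving it are violated. Such a coordinate exists whenever there are between $1$ and $2a$ wrong coordinates. The number of violated equations starts at no more than $ra$ and decreases at each step. Hence the number of wrong coordinates never reaches $2a$, and the process ends at the correct vector.

Let $E_0=E_1=I$. For each $i\ge2$ with $a_i=\lfloor4^{1-i}\nu\rfloor\ge1$, draw $E_i$ with $a=a_i$ and $\delta=10^{-5}2^{-i}$. It has $O((i+1)4^{-i}\nu)$ rows. With $q=2^w-1$, define

$$\mathcal R_w(z)=\bigl(z\bmod q,\ E_0z\bmod2,\ E_1z\bmod4,\ \dots,\ E_iz\bmod2^{i+1},\ \dots\bigr).$$

This occupies $w\nu+O\bigl(\nu\sum_i(i+1)^24^{-i}\bigr)$ bits.

To recover $z$, let $v=z-\operatorname{round}(y)$. We know $\mathcal R_w(v)$ by additivity, and $\|v\|_2\le q\sqrt\nu/2$. Write $v=v_0+qx$, where $v_0$ is the known vector of residues in $(-q/2,q/2)$. Then $|x|\le2|v|/q$ entrywise, so $\|x\|_2^2\le\nu$. Since $q$ is odd, we also know every $E_ix\bmod2^{i+1}$.

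Let $x^{(i)}$ be the residue of $x$ modulo $2^i$ with entries in $(-2^{i-1},2^{i-1}]$, so that $x^{(0)}=0$. The integer vector $u=(x-x^{(i)})/2^i$ is nonzero only where $|x|\ge2^{i-1}$, which is in at most $4^{1-i}\nu$ positions. Given $x^{(i)}$ we know $E_iu\bmod2$, hence $u\bmod2$, and hence $x^{(i+1)}$. Once $4^{1-i}\nu<1$ we have $x=x^{(i)}$. ∎

## 3. A single-pass fixed-precision algorithm.

We retain lines 1, 3, and 4 of Algorithm 1.1 and change the way the sketches are stored. Throughout this section $A\in\mathcal A$. We describe the treatment of $Y=A\Omega$. That of $Y'=A^T\Psi$ is the same, with independent random numbers and with $\Theta$ in place of $\Phi$.

### 3.1. The storage format.

The three small matrices $Z=\Phi^TA\Theta$, $Z_1=\Phi^TA\Omega$, and $Z_2=\Theta^TA^T\Psi$ are stored to full accuracy. We round the contribution of each update to the nearest multiple of $\epsilon/(2sT)$ and add the resulting integers modulo a power of 2. There are at most $3s^2$ entries, so the accumulated rounding error has Frobenius norm at most $\epsilon/2$. Each exact entry has mean square $\|A\|_F^2$, so it is likely that none exceeds $200s2^L\epsilon$ in modulus. Words of $C\Lambda$ bits then determine the rounded sums $\widehat Z,\widehat Z_1,\widehat Z_2$, whatever overflows occurred along the way. This part of the state takes $Ck^2\Lambda$ bits.

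For $Y$, take $d$ from Lemma 2.2 and set $M=2\lceil dL/g\rceil$ and $N=gM$. Thus $N$ is even and $2dL\le N\le CL^5$. Let $h$ be the least positive integer such that

$$h\ge50\lambda^3,\qquad \lambda=\ln\bigl(10^5(m+Mh)L^2\bigr).\tag{3.1}$$

Then $h\le C\Lambda^3$. Put $J=\lceil m/(Mh)\rceil$ and $m'=JMh$. (For $Y'$ we keep $M$ and $h$ and replace $m$ by $n$ in $J$.)

Let $W=D_2\Pi FD_1\in\mathbb R^{m'\times m'}$, where $D_1$ and $D_2$ are diagonal matrices of independent random signs and $\Pi$ is a uniformly random permutation. The matrix $F$ is the orthogonal discrete Hartley transform, whose entries are at most $\sqrt{2/m'}$ in modulus. Define

$$X=\frac{\sqrt{m'}}\epsilon\,W\begin{bmatrix}Y\\0\end{bmatrix},\qquad\text{so that}\qquad I+\frac1{m'}X^TX=K.\tag{3.2}$$

Divide the rows of $X$ into $J$ blocks, and each block into $M$ *slabs* of $h$ rows. Write $X_{i,\mu}\in\mathbb R^{h\times\ell}$ for slab $\mu=0\colon M-1$ of block $i=1\colon J$. Its $j$th group of columns is the *tile* $X_{i,\mu,j}\in\mathbb R^{h\times c}$.

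For $\tau=1\colon J+g-1$, the *frame* $\tau$ is the sequence of $N$ tiles

$$x_r=X_{\tau-j+1,\mu,j},\qquad r=(j-1)M+\mu,\quad j=1\colon g,\quad\mu=0\colon M-1.\tag{3.3}$$

If $\tau-j+1$ is not between $1$ and $J$ then $x_r$ is a *dummy* tile, equal to zero. The staggering in (3.3) has two consequences: distinct tiles of a frame come from distinct slabs, and the tiles to the left of $x_r$ in its slab belong to earlier frames.

Each frame is transformed into the *samples*

$$z_a=\sqrt{2/N}\,\sum_{r=0}^{N-1}\mathrm e^{-2\pi\mathrm ir(a+1/2)/N}x_r\in\mathbb C^{h\times c},\qquad a=0\colon N/2-1.\tag{3.4}$$

We regard a sample as a real vector of length $\nu=2hc$. If $a$ ran up to $N-1$, the map (3.4) would be $\sqrt2$ times a unitary map, with $z_{N-1-a}=\bar z_a$. Hence (3.4) is a real orthogonal transformation of the frame.

The word length for sample $a$ is

$$w_a=\Bigl\lceil\frac b\ell+C_1+\frac12\log T\Bigr\rceil+9+\begin{cases}\lceil C_1L\rceil,&a<d,\\0,&a\ge d.\end{cases}\tag{3.5}$$

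Stochastic rounding means rounding to one of the two adjacent integers, independently and without bias.

---

**Algorithm 3.1** Given the updates (1.2), accumulate $Y=A\Omega$ in wraparound arithmetic.

1. Set one accumulator for each sample of each frame to zero.
2. For $t=1\colon T$, carry out lines 3–5.
3. Apply (3.2)–(3.4) to $A^{(t)}\Omega$, obtaining samples $z_a^{(t)}$ for each frame.
4. Stochastically round each $\sqrt T\,z^{(t)}_a$ to a vector in $\mathbb Z^\nu$.
5. Apply $\mathcal R_{w_a}$ to this vector and add the result to its accumulator.

---

The samples contain $(J+g-1)Mh\ell\le(m+Nh)\ell$ real numbers. A fraction $2d/N\le1/L$ of them have the longer word length. By Lemma 2.3 and (2.3), the accumulators therefore occupy at most

$$(m+Nh)(b+Ck\log2T)\le m(b+Ck\log2T)+Ck\Lambda^9\tag{3.6}$$

bits, where we used $Nh\le C\Lambda^8$ and $b\le k(L+1)$.

Write $\sqrt T\,\widehat z_a$ for the sum of the $T$ rounded vectors. By additivity, the accumulator ends with the value $\mathcal R_{w_a}(\sqrt T\,\widehat z_a)$. Applying the inverse of (3.4) to the $\widehat z_a$ defines tiles $\widehat x_r$. Discarding the dummy tiles defines a matrix $\widehat X$, and we put

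$$\widehat Y=\frac\epsilon{\sqrt{m'}}\,[\,I_m\ \ 0\,]\,W^T\widehat X=Y+\Delta Y.\tag{3.7}$$

These quantities are defined whether or not they can be recovered from the accumulators.

Condition on all the random matrices. The real coordinates of the errors $\widehat z_a-z_a$ are then independent. Each is $T^{-1/2}$ times a sum of $T$ independent variables of mean zero, each confined to an interval of length 1. By Hoeffding's lemma [13], the vector of all these errors is subgaussian, and its covariance is at most $I/4$. By orthogonality the same is true of the vector of all the $\widehat x_r-x_r$. In particular, for any matrix $B$ that does not depend on the rounding errors,

$$\mathbb E(\Delta Y)=0,\qquad \mathbb E\|\Delta Y\,B\|_F^2\le\frac{\epsilon^2}4\|B\|_F^2.\tag{3.8}$$

### 3.2. Recovering the leading bits.

After the pass we form

$$\widehat K=I+\frac1{s\epsilon^2}\widehat Z_1^T\widehat Z_1.$$

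It is likely that $\Phi^T/\sqrt s$ changes the norms of vectors in the range of $Y$ by at most a factor 2. For a unit vector $x$, the numbers $u=\|Yx\|_2/\epsilon$ and $v=\|\widehat Z_1x\|_2/(\sqrt s\epsilon)$ then satisfy $v\le2u+1/2$ and $u\le2v+1$. Hence

$$I\preceq\widehat K\preceq8K,\qquad K\preceq8\widehat K.\tag{3.9}$$

Block elimination gives a unit block upper triangular matrix $R=[R_1,\dots,R_g]$ with $R^T\widehat KR=\operatorname{diag}(\widehat K_j)$. Let $\beta_j$ be as in Lemma 2.1. By (3.2) and (3.9),

$$\|R_j\|_F^2+\frac1{m'}\|XR_j\|_F^2=\operatorname{trace}(R_j^TKR_j)\le8c\,4^{\beta_j}.\tag{3.10}$$

For position $r=(j-1)M+\mu$ of frame $\tau$, define

$$y_r=\widehat X_{\tau-j+1,\mu}R_j,$$

or $y_r=\widehat x_r$ for a dummy tile. Since $R$ is unit block upper triangular, $y_r-\widehat x_r$ depends only on earlier frames.

Let $p(z)=\sum_ip_iz^i$ be the polynomial of Lemma 2.2 when $a\ge d$, and let $p=1$ when $a<d$. Put

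$$\alpha_r=\sqrt{2/N}\,\mathrm e^{-2\pi\mathrm ir(a+1/2)/N}\,p(\mathrm e^{2\pi\mathrm ir/N}).$$

Then $\sum_ip_i\widehat z_{a-i}=\sum_r\alpha_r\widehat x_r$ by (3.4). Since $p_0=1$, the prediction

$$\widetilde z_a=-\sum_{i\ge1}p_i\widehat z_{a-i}-\sum_r\alpha_r(y_r-\widehat x_r)\tag{3.11}$$

uses only earlier samples and earlier frames, and its error is

$$\widehat z_a-\widetilde z_a=\sum_r\alpha_ry_r.\tag{3.12}$$

---

**Algorithm 3.2** Given $\widehat Z_1$ and the accumulators from Algorithm 3.1, compute $\widehat Y$.

1. Compute $\widehat K$, $R$, the $\beta_j$, and the polynomial of Lemma 2.2.
2. For $\tau=1\colon J+g-1$, carry out lines 3 and 4.
3. For $a=0\colon N/2-1$, form (3.11) and recover $\sqrt T\,\widehat z_a$ by Lemma 2.3, with $y=\sqrt T\,\widetilde z_a$.
4. Invert (3.4) to obtain the tiles of frame $\tau$.
5. Form $\widehat Y$ from (3.7).

---

If a step cannot be carried out, the algorithm stops and fails.

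**Lemma 3.1.** *Fix $\Omega$, $\Phi$, and the maps $\mathcal R_w$. Suppose that $\widehat Z_1$ is available and that (2.5), (3.9), and the conclusion of Lemma 2.3 hold. Then it is likely, over $W$ and the stochastic rounding, that Algorithm 3.2 returns the matrix $\widehat Y$ of (3.7).*

*Proof.* Write $j(r)$ for the group of position $r$. Since $r/N$ lies in interval number $j(r)$ of (2.7),

$$\sum_r|\alpha_r|^24^{\beta_{j(r)}}\le\kappa^2,\qquad \kappa^2=\begin{cases}2\cdot4^{C_1L},&a<d,\\72\cdot4^{\bar\beta},&a\ge d.\end{cases}\tag{3.13}$$

Each estimate below fails with probability at most $\mathrm e^{-\lambda}$ for a given row, slab, or sample.

We first bound the rows and slabs of $XR_j$. Before $\Pi$ and $D_2$ are applied, a row of $XR_j$ has the form $\Gamma\xi$, where $\xi$ contains the signs in $D_1$. By (3.10) and the bound on the entries of $F$, $\|\Gamma\|_F^2\le16c4^{\beta_j}$. By (2.2), the squared norm of the row is at most $80\lambda c4^{\beta_j}$.

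Suppose that this holds for all rows. The mean of their squared norms is at most $8c4^{\beta_j}$, and $\Pi$ fills a slab by sampling $h$ rows without replacement. Hoeffding's inequality for such samples [13, sect. 6] gives

$$\Pr\bigl(\|X_{i,\mu}R_j\|_F^2>16hc4^{\beta_j}\bigr)\le\exp\bigl(-h/(50\lambda^2)\bigr)\le\mathrm e^{-\lambda}.$$

Fix $D_1$ and $\Pi$ such that all these bounds hold, and split (3.12) into the contribution of $X$ and that of the rounding errors.

The contribution of $X$ is $\Gamma\xi$, where $\xi$ now contains the signs in $D_2$. Distinct positions $r$ involve distinct slabs, so $\|\Gamma\|_F^2\le16hc\kappa^2$. The $h$ rows of the sample involve disjoint sets of signs. Thus $\Gamma$ is block diagonal after reordering, and bounding each block by its Frobenius norm gives $\|\Gamma\|_2^2\le80\lambda c\kappa^2$. By (2.2) and (3.1), this contribution has squared norm at most

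$$(32h+240\lambda^2)c\kappa^2\le40hc\kappa^2.$$

Now condition on $W$. The other contribution is a linear function of the subgaussian vector of errors in the tiles. Distinct positions $r$ again involve disjoint coordinates, as do distinct rows of the sample. Each of the $h$ diagonal blocks has squared Frobenius norm at most $8c\kappa^2$, by the bound on $\|R_j\|_F$ in (3.10). For a dummy tile, $I_c$ takes the place of $R_j$ and satisfies the same bound. This contribution therefore has squared norm at most

$$(16h+24\lambda)c\kappa^2\le20hc\kappa^2.$$

There are $(J+g-1)N/2\le m'L^2/2$ samples, so we have used at most $3m'L^2$ estimates in all. By (3.1) it is likely that they all hold. In that case, by (2.5), (3.5), and (3.13), every sample satisfies

$$\sqrt T\,\|\widehat z_a-\widetilde z_a\|_F\le8\kappa\sqrt{T\nu}\le2^{w_a-2}\sqrt\nu.$$

Lemma 2.3 and induction, in the order of Algorithm 3.2, show that every sample is recovered exactly. ∎

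### 3.3. Rounding error analysis.

It remains to analyze lines 3 and 4 of Algorithm 1.1 when they are applied to $\widehat Y$, $\widehat Y'$, and $\widehat Z$. We follow the arguments of [12], [20], with the rounding errors included. We use the matrices $\widehat Y$ and $\widehat Y'$ defined by (3.7), which are independent of $\Phi$ and $\Theta$, and do not condition on their recovery.

Let $V_k$ contain the first $k$ right singular vectors of $A$, and let $\Omega_*=V_k^T\Omega$. Since $A_k\Omega\Omega_*^+V_k^T=A_k$,

$$\|(I-QQ^T)A_k\|_F\le\|A_k-\widehat Y\Omega_*^+V_k^T\|_F=\bigl\|\bigl((A-A_k)\Omega+\Delta Y\bigr)\Omega_*^+\bigr\|_F.$$

The matrix $(A-A_k)\Omega$ is independent of $\Omega_*$. By (2.1) and (3.8), the right-hand side has mean square at most $\frac54\epsilon^2k/(\ell-k-1)$. For large $C_0$ it is therefore likely to be at most $\eta\epsilon/4$, and the same holds for $\|A_k(I-PP^T)\|_F$. The matrix $B=QQ^TA_kPP^T$, of rank at most $k$, then satisfies

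$$\|A-B\|_F\le\|A-A_k\|_F+\eta\epsilon/2.\tag{3.14}$$

Let $\widetilde A=QQ^TAPP^T$ and $E=A-\widetilde A$. The matrix $\widetilde A$ is the orthogonal projection of $A$ on the matrices of the form $QGP^T$, so $\|E\|_F\le\|A-B\|_F\le2\epsilon$. Define

$$\Gamma_1=(\Phi^TQ)^+\Phi^T(I-QQ^T),\qquad \Gamma_2=(I-PP^T)\Theta(P^T\Theta)^+.$$

Since $Q^TEP=0$, the matrix $G$ on line 4 satisfies

$$\Delta G:=G-Q^TAP=\Gamma_1EP+Q^TE\Gamma_2+\Gamma_1E\Gamma_2+(\Phi^TQ)^+(\widehat Z-Z)(P^T\Theta)^+.$$

Condition on $Q$ and $P$, and put $\theta=\ell/(s-\ell-1)$. By (2.1) and independence, the norms of the first three terms have mean squares at most $4\theta\epsilon^2$, $4\theta\epsilon^2$, and $4\theta^2\epsilon^2$. The norm of the last term is likely to be at most $2\epsilon/s$. For large $C_0$, then, $\|\Delta G\|_F\le\eta\epsilon/4$ on the intersection of four likely events.

Because $G_k$ is a best rank $k$ approximation to $G$,

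$$\|\widetilde A-\widehat A\|_F\le\|\Delta G\|_F+\|G-Q^TBP\|_F\le\|\widetilde A-B\|_F+2\|\Delta G\|_F.$$

Both $\widetilde A-\widehat A$ and $\widetilde A-B$ are orthogonal to $E$, and so

$$\|A-\widehat A\|_F\le\|A-B\|_F+2\|\Delta G\|_F\le\|A-A_k\|_F+\eta\epsilon.$$

Counting both $Y$ and $Y'$, we have used fewer than 100 likely events. Combining the error bound with Lemma 3.1 and the count (3.6) proves our main result.

**Theorem 3.2.** *Let $0<\eta\le1$. In the model of section 1, Algorithm 1.1 with its sketches stored and recovered as in sections 3.1 and 3.2 is a single-pass algorithm with*

$$S\le(m+n)\bigl(b+Ck\log2T\bigr)+Ck\Lambda(k+\Lambda^8)\tag{3.15}$$

*bits, where $C$ depends only on $\eta$. For every fixed sequence of updates whose sum $A$ satisfies (1.3), with probability at least $0.99$ it returns a matrix $\widehat A$ of rank at most $k$ such that*

$$\|A-\widehat A\|_F\le\|A-A_k\|_F+\eta\epsilon.$$

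*Each update, and the final recovery, takes a number of operations polynomial in $m$ and $\Lambda$.*

The coefficient of $b$ in (3.15) does not depend on $\eta$ or on the amount of oversampling. Apart from the matrix products with $A^{(t)}$, an update needs only fast transforms, rounding, and sparse parity checks. The state is a sum of separately computed encodings. Hence $T$ machines that share the random matrices can each send one message of $S$ bits, and the messages can be added in any order.

## 4. Lower bounds.

Say that an algorithm *succeeds* on a set of matrices if $\|A-\widehat A\|_F\le2\epsilon$ with probability at least $0.99$ for every sequence of updates whose sum is in the set. We restrict neither the running time nor the rank of $\widehat A$. In each proof the input is random, so by averaging we can fix the random numbers of the algorithm.

### 4.1. Arbitrary algorithms.

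The first bound is a covering argument of a standard kind. It applies even when the singular values are known and $T=1$.

**Theorem 4.1.** *Fix singular values with $\sum_{i>k}\sigma_i^2\le\epsilon^2$, and let $H$ be the corresponding value of (1.1). An algorithm with $S$ bits that succeeds on all matrices with these singular values has*

$$S\ge(m+n-4k)H-26(m+n)k.$$

*Proof.* Take independent Haar distributed left and right singular vectors, and write $A_k=U\Sigma V^T$, where $U$ and $V$ have $k$ columns. A successful output is within $3\epsilon$ of $A_k$. Suppose that one particular output is within $3\epsilon$ of $U_0\Sigma V_0^T$. It can then be successful only if

$$\|(I-U_0U_0^T)U\Sigma\|_F\le6\epsilon,\qquad\|(I-V_0V_0^T)V\Sigma\|_F\le6\epsilon.\tag{4.1}$$

Given the columns $u_1,\dots,u_{i-1}$ of $U$, we have $u_i=y/\|y\|_2$, where $y$ is Gaussian on their orthogonal complement. The part of this complement orthogonal to $U_0$ has dimension at least $m-2k$; let $\Pi$ project on it. The norm of $y$ is independent of $u_i$ and $\mathbb E\|y\|_2^2\le m$. For $\theta\ge0$, Jensen's inequality therefore gives

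$$\mathbb E\exp\bigl(-\tfrac12\theta m\|(I-U_0U_0^T)u_i\|_2^2\bigr)\le\mathbb E\exp\bigl(-\tfrac12\theta\|\Pi y\|_2^2\bigr)\le(1+\theta)^{-(m-2k)/2}.$$

Apply this successively with $\theta=k\sigma_i^2/\epsilon^2$. By Markov's inequality, the first event in (4.1) has probability at most $\mathrm e^{18mk}2^{-(m-2k)H}$. The second event is independent of the first and satisfies the same bound with $n$ in place of $m$. There are at most $2^S$ outputs, so

$$0.99\le2^S\,\mathrm e^{18(m+n)k}\,2^{-(m+n-4k)H}.\qquad\blacksquare$$

For the remaining bounds, assume $\nu:=mk\ge100$. Let $G\in\mathbb R^{m\times k}$ be Gaussian and put $\rho=15\epsilon/\sqrt\nu$. By Chebyshev's inequality, $\|G\|_F\le2\sqrt\nu$ except with probability $0.003$. In that case $\|\rho G\|_F\le30\epsilon$, and $H([\rho G\ \ 0])\le5k$ by (1.4).

We use two facts about estimating $G$. First, suppose that $\|G\|_F\le2\sqrt\nu$ and $\rho\|G-\widehat G\|_F\le2\epsilon$ outside an event of probability $\delta\le0.014$. Project $\widehat G$ on the ball of radius $2\sqrt\nu$. On the exceptional event the squared error is at most $2\|G\|_F^2+8\nu$. Since $\|G\|_F^2$ has mean $\nu$ and variance $2\nu$,

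$$\mathbb E\|G-\widehat G\|_F^2\le(2/15)^2\nu+10\delta\nu+2\sqrt{2\delta\nu}\le\nu/4.\tag{4.2}$$

Second, let $\xi$ consist of $\nu'$ independent, identically distributed, centered normal variables. If $\xi$ can be estimated from data $\mathcal D$ with mean square error at most $\theta\,\mathbb E\|\xi\|_2^2$, then the mutual information satisfies [9, Chap. 10]

$$\mathsf I(\xi;\mathcal D)\ge\frac{\nu'}2\log\frac1\theta.\tag{4.3}$$

The next proof adapts two known ideas: the accumulation of distortion in lossy summation [21], and the accounting over time scales used for the coin problem [4].

**Theorem 4.2.** *If $mk\ge100$, $L\ge5$, and $b\ge5k$, then a single-pass algorithm that succeeds on $\mathcal A$ has $S\ge\frac1{40}mk\log2T$.*

*Proof.* Take $A^{(t)}=[\rho\xi_t\ \ 0]$, where the $\sqrt T\xi_t\in\mathbb R^{m\times k}$ are independent and Gaussian. Let $\mathcal M_t$ be the state after $t$ updates, and put

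$$G^{(t)}=\xi_1+\dots+\xi_t,\qquad \widehat G^{(t)}=\mathbb E(G^{(t)}\mid\mathcal M_t),\qquad e_t=\mathbb E\|G^{(t)}-\widehat G^{(t)}\|_F^2.$$

Then $e_0=0$, and $e_T\le\nu/4$ by (4.2). Let $t$ minimize $e_t-\nu t/(3T)$ over $0\le t\le T$. The minimum is at most $-\nu/12$, so $t\ge T/4$.

For $i<t$, the state $\mathcal M_t$ is a function of $\mathcal M_i,\xi_{i+1},\dots,\xi_t$. Given these variables, $G^{(t)}$ has mean $\widehat G^{(i)}+G^{(t)}-G^{(i)}$. By orthogonality and the choice of $t$,

$$\mathbb E\bigl\|(G^{(t)}-G^{(i)})-(\widehat G^{(t)}-\widehat G^{(i)})\bigr\|_F^2=e_t-e_i\le\frac{\nu(t-i)}{3T}.$$

For an integer $0\le a\le\log_{16}t$, let $i=t-16^a$ and $j=t-\lfloor16^{a-1}\rfloor$. By the triangle inequality, $\widehat G^{(t)}-\widehat G^{(i)}$ estimates $G^{(j)}-G^{(i)}$ with mean square error at most

$$\bigl(3^{-1/2}+\tfrac14\bigr)^2\,\frac{16^a\nu}T\le\frac34\,\mathbb E\|G^{(j)}-G^{(i)}\|_F^2.$$

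This estimate is a function of $\mathcal M_t,\xi_1,\dots,\xi_i$. By (4.3) and the independence of the updates,

$$\mathsf I(\xi_{i+1},\dots,\xi_j;\mathcal M_t\mid\xi_1,\dots,\xi_i)\ge\frac\nu2\log\frac43.$$

The intervals $(i,j]$ are disjoint, and there are $1+\lfloor\log_{16}t\rfloor\ge\frac17\log2T$ of them. By the chain rule, these quantities sum to at most the entropy of $\mathcal M_t$, which is at most $S$. ∎

If $b\le kL$ then $\mathcal A$ contains all rank $k$ matrices with equal nonzero singular values and $H=b$. If also $m\ge kL$, Theorem 4.1 gives $S\ge(m+n)b-Cmk$. Theorem 4.2 bounds $mk$ by a multiple of $S$. Together with Theorem 3.2 for $\eta=1$, these observations determine the storage required.

**Corollary 4.3.** *Let $5k\le b\le kL$ and $m\ge\Lambda(k+\Lambda^8)$. The least number $S_*$ of bits with which a single-pass algorithm succeeds on $\mathcal A$ satisfies*

$$(m+n)b-Cmk\le S_*\le(m+n)b+Cmk\log2T,$$

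*and lies between two absolute constant multiples of $m(b+k\log2T)$.*

### 4.2. Floating-point sketches.

We now ask whether a suitable mixture of conventional precisions could do as well. A *rounded sketch* with $S$ bits stores numbers

$$q_j=\mathrm{fl}_j\bigl(\operatorname{trace}(\Gamma_j^TA)\bigr),$$

where $\mathrm{fl}_j$ is a nondecreasing function with at most $2^{t_j}$ values, $t_j\ge1$, and $\sum_jt_j\le S$. The matrices $\Gamma_j$ and the functions $\mathrm{fl}_j$ may be random but are independent of $A$. Any method of reconstruction is allowed.

This covers every preassigned mixture of fixed-point and floating-point formats, with deterministic or stochastic rounding, provided that overflow saturates or produces an infinity. We even allow each inner product to be accumulated exactly and rounded only once.

**Theorem 4.4.** *If $mk\ge100$, $L\ge6$, and $b\ge L+6k$, then a rounded sketch that succeeds on $\mathcal A$ has $S\ge mkL/C$, where $C$ is an absolute constant.*

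*Proof.* Let $x\in\mathbb R^m$ and $y\in\mathbb R^k$ be Gaussian, independent of each other and of $G$. Take

$$A=\rho\,[\,\gamma xy^T+G\ \ \ 0\,],\qquad\gamma=2^{L-10}.$$

Except with probability $0.004$ we have $\|G\|_F\le2\sqrt\nu$ and $\|xy^T\|_F\le32\sqrt\nu$. Then $\|A\|_F\le2^L\epsilon$. Since $\sigma_{i+1}(A)\le\sigma_i(\rho G)$, we also have $H(A)\le\frac12\log(1+k4^L)+5k\le L+6k$, and so $A\in\mathcal A$. By (4.2), $G$ can be estimated from $x$, $y$, and the sketch with mean square error at most $\nu/4$.

Restrict each $\Gamma_j$ to its first $k$ columns. After discarding zero matrices and rescaling, assume $\|\Gamma_j\|_F=1$. Given $y$, the variable $x^T\Gamma_jy$ is normal with variance $\|\Gamma_jy\|_2^2$. This variance is a convex combination of squares of standard normal variables. With $\zeta$ standard normal, Jensen's inequality gives, for all $u$ and $r\ge0$,

$$\Pr(|x^T\Gamma_jy-u|\le r)\le\mathbb E\min\Bigl(1,\frac r{\|\Gamma_jy\|_2}\Bigr)\le r^{1/2}\,\mathbb E|\zeta|^{-1/2}\le2r^{1/2}.$$

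Let $q_j^0$ be the value that $q_j$ would have if $G$ were zero. The two differ only if one of the fewer than $2^{t_j}$ jumps of $\mathrm{fl}_j$ lies between their arguments. Apply the last bound with $r=|\operatorname{trace}(\Gamma_j^TG)|/\gamma$ and average over $G$ to obtain

$$\delta_j:=\Pr(q_j\ne q_j^0)\le2^{t_j+1}\gamma^{-1/2}=2^{t_j+6-L/2}.$$

Call $q_j$ *short* if $t_j\le L/4$ and *long* otherwise. By Fano's inequality, the entropy of a short $q_j$ given $x$ and $y$ is at most $2\delta_j^{1/2}+\delta_jt_j\le C/L$. The short numbers together therefore have conditional entropy at most $CS/L$.

There are at most $4S/L$ long numbers. If $4S/L\ge\nu/2$ we are done. Otherwise, let $G'$ be the component of $G$ orthogonal to all the $\Gamma_j$ belonging to long numbers. It is Gaussian on a space of dimension at least $\nu/2$. It is independent of $(x,y,G-G')$, and these variables determine the long numbers. From them and the short numbers, $G'$ can be estimated with mean square error at most $\nu/4$. Now (4.3) gives $CS/L\ge\nu/4$. ∎

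Table 4.1 collects the bounds. For $b=L+6k$ and bounded $T$, wraparound arithmetic improves on every rounded sketch by a factor of order at least $\min(k,L)$.

**Table 4.1.** *Storage in bits for error $2\epsilon$ on $\mathcal A$, when $L+6k\le b\le kL$ and $m\ge\Lambda(k+\Lambda^8)$.*

| Method | Bound |
|---|---|
| Wraparound sketch (Theorem 3.2) | at most $(m+n)b+Cmk\log2T$ |
| Any single-pass algorithm (Theorems 4.1 and 4.2) | at least $\max\bigl((m+n)b-Cmk,\ \frac1{40}mk\log2T\bigr)$ |
| Any rounded sketch (Theorem 4.4) | at least $mkL/C$ |

## 5. Concluding remarks.

The precisions used in mixed precision low rank approximation reflect the information content (1.1) of the matrix, and deflation is not needed to exploit them. For large $m$ and a bounded number of updates, a single pass with budget $b=H(A)$ comes within a constant number of bits per factor entry of the best storage scheme designed for matrices with those singular values. For $T$ updates the excess is of order $\log2T$ bits per entry at most, and the total has the optimal order. Preassigned floating-point formats cannot achieve this in general.

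The results are asymptotic and concern storage and communication, not arithmetic cost. The constants and the power of $\Lambda$ in (3.15) are large, and we have not tested the algorithm numerically. The order of the storage improves on that of a uniform precision only when both $b/k$ and $\log2T$ are small compared with $L$. The tolerance and the budget must be chosen before the pass. Natural next steps are to reduce the lower order term, to analyze the recovery in finite precision, and to generate the random matrices from a short seed.
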